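\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\thesection-\Alph{subsection}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{A\arabic{assumption}}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\F}{\mathbf F}
\newcommand{\B}{\mathbf B}
\newcommand{\bb}{\mathbf b}
\newcommand{\bj}{\mathbf j}
\newcommand{\es}{e_\Phi^{\mathrm s}}
\DeclareMathOperator{\dist}{dist}

\title{\bf Lossless Transfer of Strong Rates to Exit Functionals\\
in Sampling-Based Stochastic Control}
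\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling-based safe control estimates risk from the failure indicators of
discretized rollouts. Modali and Tanaka showed that an exit-time rate
$\alpha$ yields the indicator rate $\alpha\beta/(1+\beta)$ under a terminal
tube condition with exponent $\beta$. In the standard case $\beta=1$, half of
the order is lost. This paper removes the loss and the tube condition. We
consider safe sets with a uniform exterior cone and smooth, bounded
coefficients with bounded derivatives. The initial state either has a
bounded, compactly supported density or is a point where H\"ormander's
condition holds. The noise may degenerate arbitrarily at the boundary. With
exact iterated integrals, the It\^o--Taylor scheme of any strong order
$\gamma\ge1$, monitored to spatial accuracy $h^\gamma$, approximates the
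failure indicator and the clipped exit time with $L^1$ error $O(h^\gamma)$.
When the safe set is given by finitely many regular $C^{1,1}$ constraints, a
step rule based on the normal component of the noise attains this accuracy
with at most $T/h+o(1/h)$ steps on average. An example shows that the
indicator exponent of this method cannot be raised. For the existing adaptive
methods of orders $1$ and $1.5$, again with exact iterated integrals, we obtain
the indicator rates $1-\xi$ and $3/2-\xi$ for every $\xi>0$.
\end{abstract}

\section{INTRODUCTION}

A chance-constrained controller learns about risk only through the rollouts
that it labels as failures. In path integral control, the failure probability
of the optimal policy is a weighted average of such labels; see~\cite{MT} and
the references there. Each label is a discontinuous function of a trajectory
that is known only through a discretization with step size $h$. The
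probability of a wrong label bounds the bias of the risk estimate and controls
the variance of multilevel estimators~\cite{GB}.

For Euler--Maruyama, Bouchard, Geiss and Gobet~\cite{BGG} proved the optimal
$L^1$ exit-time rate $1/2$. Gobet and Menozzi~\cite{GM} obtained the weak rate
$1/2$ for killed hypoelliptic diffusions. Both works require noise in the
direction normal to the boundary, as does the recent stability estimate for
exit times in~\cite{CRZ}. For scalar barrier problems, the Milstein scheme is
analyzed in~\cite{GDR} under the hypothesis that the running minimum has a
bounded density. Hoel and Ragunathan (HR)~\cite{HR} treat uniformly elliptic
diffusions in $C^4$ domains. They reach the exit-time rates
$\alpha=\gamma-\xi$ for $\gamma\in\{1,3/2\}$ and all $\xi>0$, using
$O(h^{-1}\log h^{-1})$ adaptive steps.

The closest work is that of Modali and Tanaka~\cite{MT}. Their main theorem
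assumes an exit-time rate $\alpha$, a state rate $\gamma\ge\alpha$, and a
probability $O(\delta^\beta)$ of coming within $\delta$ of the boundary during
$[T-\delta,T]$ before exit. It concludes that the indicator error is
$O(h^{\alpha\beta/(1+\beta)})$. Two gaps are left. First, $\beta\le1$ whenever
the exit time has a positive continuous density at $T$. The Milstein exponent
is then at most $1/2$, although the slope measured in~\cite{MT} is $0.92$.
Second, the underlying exit-time rates need ellipticity and a smooth boundary,
which excludes the unicycle models used in the experiments of~\cite{MT}.

Our contributions are the following. They all assume a uniform exterior cone
and a nondegenerate start
(Assumptions~\ref{A:coef}--\ref{A:init}).
\begin{enumerate}[leftmargin=*]
\item We prove that the smallest clearance of a trajectory from the boundary
lies in $[-\delta,\delta]$ with probability $O(\delta)$
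(Theorem~\ref{thm:margin}). This gives a transfer theorem for arbitrary
methods, with no tube condition. For the HR methods with exact iterated
integrals, the indicator rate becomes $\gamma-\xi$
(Corollary~\ref{cor:HR}).

\item Our main result, Theorem~\ref{thm:main}, also removes $\xi$. For smooth
coefficients, exact iterated integrals and every
$\gamma\in\{1,\frac32,2,\dots\}$, the It\^o--Taylor scheme monitored to
accuracy $h^\gamma$ has indicator and exit-time errors $O(h^\gamma)$. The
exit-time rate is a conclusion here, whereas it is a hypothesis in~\cite{MT}.

\item For finitely many regular $C^{1,1}$ constraints, we give a monitoring
rule that achieves this accuracy with at most $T/h+o(1/h)$ expected steps
(Theorem~\ref{thm:cost}). Its indicator exponent is sharp
(Theorem~\ref{thm:sharp}). For regular cost data, the rate passes to the
stopped cost and the path-integral failure probability
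(Corollary~\ref{cor:pic}).
\end{enumerate}

Section~\ref{sec:problem} fixes the setting. Section~\ref{sec:transfer}
contains the margin estimate and the general transfer, and
Section~\ref{sec:methods} the exact rates. Sections~\ref{sec:pic}
and~\ref{sec:compare} apply them to path integral control and to the
benchmarks of~\cite{MT}.

\subsection{Notation}
We write $\|\cdot\|_p$ for the $L^p(\Omega)$ norm and $|A|$ for the Lebesgue
measure of a set. Functions in $C_b^k$ are bounded together with their
derivatives up to order $k$. The Malliavin derivative is $\mathcal D$, and
$\|\cdot\|_{1,p}$ is the norm of $\mathbb D^{1,p}$. Positive constants $c,C,K$
may change between lines. They may depend on the problem data and on fixed
exponents, but not on $h$, $\delta$ or the time variables. BDG stands for the
Burkholder--Davis--Gundy inequality. The step size $h$ is always sufficiently
small.

\section{PROBLEM FORMULATION}
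\label{sec:problem}

Under a fixed time-invariant feedback, a rollout solves
\begin{equation}\label{eq:sde}
dX_t=\F(X_t)\,dt+\B(X_t)\,dW_t,\qquad 0\le t\le T.
\end{equation}
Here $X_t\in\R^d$, $W$ is an $m$-dimensional Wiener process for a filtration
$\{\mathcal F_t\}$, and $\B=[\bb_1,\dots,\bb_m]$. The safe set $D\subset\R^d$
is open and may be unbounded, and $X_0\in D$.

\subsection{Exit time and error quantities}
Let $\tau_D=\inf\{t:X_t\notin D\}$ and $\tau=\tau_D\wedge T$. A numerical exit
time is a random variable $\nu_h$ with values in $[0,T]$. For $0<t\le T$, set
$\Phi_t=\one\{\tau_D<t\}$ and $\Phi_{t,h}=\one\{\nu_h<t\}$. We measure the
strong indicator error uniformly over horizons:
\[
\es(h):=\sup_{0<t\le T}\E|\Phi_t-\Phi_{t,h}|.
\]
The error studied in~\cite{MT} is the term $t=T$. Since
$|\tau-\nu_h|=\int_0^T|\Phi_t-\Phi_{t,h}|\,dt$,
\begin{equation}\label{eq:time}
\E|\tau-\nu_h|\le T\,\es(h),\qquad |\E\Phi_T-\E\Phi_{T,h}|\le\es(h).
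\end{equation}

\subsection{Assumptions}

\begin{assumption}[Coefficients]\label{A:coef}
$\F,\B\in C_b^3$.
\end{assumption}

\begin{assumption}[Exterior cone]\label{A:cone}
$D=\{\rho>0\}$ for a $1$-Lipschitz \emph{clearance} $\rho$. There are
$\kappa,r_0\in(0,1]$ such that every $x$ with $|\rho(x)|\le r_0$ admits a unit
vector $v$ with
\begin{equation}\label{eq:cone}
\rho(x+zv)\le|\rho(x)|-\kappa z,\qquad 0\le z\le r_0.
\end{equation}
\end{assumption}

The usual uniform exterior cone condition says that each $x'\in\partial D$ has
a unit vector $v$ with $\dist(x'+zv,D)\ge\kappa z$ for $0\le z\le r_0$. It
implies~\eqref{eq:cone} for the signed distance
$\rho=\dist(\cdot,D^c)-\dist(\cdot,D)$, by taking $x'$ nearest to $x$. In
particular, all bounded Lipschitz domains are allowed.

\begin{assumption}[Initial state]\label{A:init}
One of the following holds.
\begin{enumerate}[label=(\alph*),nosep]
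\item $X_0$ is independent of $W$ and has a bounded density with compact
support.
\item $X_0=x_0$, and $\B\B^\top(x_0)$ is invertible.
\item $X_0=x_0$, $\F,\B\in C_b^\infty$, and H\"ormander's condition holds at
$x_0$. That is, $\R^d$ is spanned at $x_0$ by $\bb_1,\dots,\bb_m$ and the
iterated Lie brackets formed from these fields and the Stratonovich drift.
\end{enumerate}
\end{assumption}

Case (a) allows any $\B$, including $\B=0$. In cases (b) and (c),
nondegeneracy is required at one point only. The standing conditions
of~\cite{MT} imply \ref{A:coef}, \ref{A:cone} and \ref{A:init}(b), once the
coefficients are cut off away from $\overline D$. The last assumption is
needed only for the monitoring rule of Section~\ref{sec:monitor}.

\begin{assumption}[Regular constraints]\label{A:constr}
$\rho=\min_{1\le i\le J}g_i$. Each $g_i$ is bounded and $1$-Lipschitz,
$\nabla g_i$ is Lipschitz, and $|\nabla g_i|$ is bounded away from zero on
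$\{|g_i|\le r_0\}$ for some $r_0>0$.
\end{assumption}

Taking $v=-\nabla g_i(x)/|\nabla g_i(x)|$ for a minimizing index, and reducing
$r_0$, shows that \ref{A:constr} implies \ref{A:cone}. The same holds for each
$g_i$ separately. The constraints need not meet transversally.

\subsection{Standard estimates}
We fix a closed ball $U$ and write $U'$ for its closed $1$-neighborhood. In
case (a), $U$ contains the support of $X_0$. In cases (b) and (c), $U$ has
center $x_0$ and a small radius $r_1$, so that $\rho\ge\rho_0$ on $U$ for some
$\rho_0\in(0,1]$.

\paragraph{Flows.}
Under \ref{A:coef}, equation~\eqref{eq:sde} generates a flow
$\varphi_{s,t}$ of $C^2$ diffeomorphisms, and $(\varphi_{s,t})_{t\ge s}$ is
independent of $\mathcal F_s$. The suprema over $t$ of
$|\nabla\varphi_{s,t}(y)|$, $|\nabla\varphi_{s,t}(y)^{-1}|$ and
$|\nabla^2\varphi_{s,t}(y)|$ have all moments bounded uniformly in
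$(s,y)$~\cite[Ch.~4]{Ku}. By BDG, the suprema over $t\in[s,2s]$ of
$|\varphi_{s,t}(y)-y|$ and $|\nabla\varphi_{s,t}(y)-\mathrm{Id}|$ are
$O(\sqrt s)$ in every $L^p$.

Let $\Lambda_s\ge1$ be the least number that bounds $|\nabla\varphi_{s,t}|$,
$|(\nabla\varphi_{s,t})^{-1}|$ and the $\frac12$-H\"older constant of
$\nabla\varphi_{s,t}$ on $U'$, for all $t\in[s,T]$. For $s\le T/2$, let
$O_s=\sup_{y\in U}\sup_{s\le t\le2s}|\varphi_{s,t}(y)-y|$. Morrey's inequality
in $y$ turns the pointwise bounds into
\begin{equation}\label{eq:flow}
\|\Lambda_s\|_p\le C,\qquad\|O_s\|_p\le C\sqrt s\qquad(p<\infty).
\end{equation}

\paragraph{Densities.}
In case (c), let $\Sigma_s$ be the Malliavin matrix of $X_s$. By Kusuoka and
Stroock~\cite[Sec.~3]{KS}, $X_s$ has a density $\pi_s$, and for each
$p<\infty$,
\begin{equation}\label{eq:KS}
\|(\det\Sigma_s)^{-1}\|_p+\sup_y\pi_s(y)\le Cs^{-K},\qquad0<s\le T.
\end{equation}
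The Malliavin--Sobolev norms of $X_s$ are bounded in $s$. Let
$G_s=\{X_u\in U\text{ for all }u\le s\}$. In cases (b) and (c), every Borel set
$A$ satisfies
\begin{equation}\label{eq:local}
\PP(G_s\cap\{X_s\in A\})\le Cs^{-K}|A|.
\end{equation}
In case (c) this follows from~\eqref{eq:KS}. In case (b), compose the
coefficients with a $C_b^\infty$ map that is the identity near $U$ and takes
values in a small ball on which $\B\B^\top$ is uniformly positive. The
resulting diffusion is uniformly elliptic, agrees with $X$ up to time $s$ on
$G_s$, and has density at most $Cs^{-d/2}$~\cite[Ch.~6]{Fr}.

\section{DISCRETIZATION ERROR WITHOUT A TUBE CONDITION}
\label{sec:transfer}

For a nonempty compact set $I\subset[0,T]$, define the \emph{safety margin}
$M_I=\min_{t\in I}\rho(X_t)$. An accurate method can mislabel only
trajectories whose margin is small. This section bounds the probability of
such trajectories.

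\subsection{Anti-concentration of the safety margin}
We first freeze the noise and vary the starting point. For nonempty compact
$I\subset[s,T]$, put
\[
A_{s,I}(\delta)=\Big\{y\in U:\ \big|\min_{t\in I}\rho(\varphi_{s,t}(y))\big|\le\delta\Big\}.
\]
The next proof quantifies the classical argument that a set with a cone
property lies on Lipschitz graphs~\cite[Ch.~15]{Ma}.

\begin{lemma}[Volume of marginal starting points]\label{lem:volume}
Under \ref{A:coef} and \ref{A:cone}, almost surely
$|A_{s,I}(\delta)|\le C\Lambda_s^{2d+3}\delta$ for all $I$ and all $\delta>0$.
\end{lemma}

\begin{proof}
Since $U$ is bounded, we may assume $\delta\le r_0$. Write
$\Lambda=\Lambda_s$, $M(y)=\min_{t\in I}\rho(\varphi_{s,t}(y))$ and
$z_0=r_0\kappa^2/(16\Lambda^4)$. Choose a $\kappa/(4\Lambda^2)$-net
$\mathcal W$ of the unit sphere with at most $C\Lambda^{2d-2}$ elements.

Let $y\in A_{s,I}(\delta)$, let $t$ attain the minimum, and let $v$ be the
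vector in~\eqref{eq:cone} for $x=\varphi_{s,t}(y)$. There are a unit vector
$w'$ and $a\in[\Lambda^{-1},\Lambda]$ with $\nabla\varphi_{s,t}(y)w'=av$. Pick
$w\in\mathcal W$ nearest to $w'$. For $0\le z\le z_0$,
\[
|\varphi_{s,t}(y+zw)-x-azv|\le\Lambda z|w-w'|+\Lambda z^{3/2}\le\frac{\kappa z}{2\Lambda}.
\]
As $az\le r_0$, condition~\eqref{eq:cone} gives
\begin{equation}\label{eq:descent}
M(y+zw)\le\delta-\frac{\kappa z}{2\Lambda},\qquad0\le z\le z_0.
\end{equation}

Let $A^w$ be the closed set of $y\in A_{s,I}(\delta)$ that
satisfy~\eqref{eq:descent}. These sets cover $A_{s,I}(\delta)$. If $y$ and
$y+zw$ both lie in $A^w$ with $0<z\le z_0$, then $M(y+zw)\ge-\delta$ forces
$z\le4\Lambda\delta/\kappa$. A line parallel to $w$ meets $U$ in a set covered
by $C/z_0$ segments of length $z_0$. Each segment meets $A^w$ in a set of
diameter at most $4\Lambda\delta/\kappa$. By Fubini's theorem,
$|A^w|\le C\Lambda^5\delta$. Summing over $\mathcal W$ proves the claim.
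\end{proof}

For a deterministic start, we apply Lemma~\ref{lem:volume} to $X_s$ at a
positive time $s$. The time must be small only when the path moves unusually
fast, and this compensates for the factor $s^{-K}$ in~\eqref{eq:local}.

Given $\underline s\in(0,T/2]$, let
$\mathcal S=\{2^j\underline s:j\ge0\}\cap(0,T/2]$ and
$s^*=\max\mathcal S>T/4$. Choose $a_0>0$, independent of $\underline s$, with
$a_0\sum_{s\in\mathcal S}s^{1/4}\le r_1/2$. Define
\[
H_s=\{O_s>a_0s^{1/4}\}\quad(s<s^*),\qquad H_{s^*}=\Omega,\qquad
N_{\underline s}=\Big\{\sup_{u\le\underline s}|X_u-x_0|>r_1/2\Big\}.
\]
Then
\begin{equation}\label{eq:cover}
\Omega=N_{\underline s}\cup\bigcup_{s\in\mathcal S}(G_s\cap H_s).
\end{equation}
Indeed, outside $N_{\underline s}$, take the smallest $s$ for which $H_s$
occurs. Adding the displacements over the earlier dyadic intervals shows
inductively that $X$ stays in $U$ until time $s$.

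The event $H_s$ depends only on the noise after time $s$. By~\eqref{eq:flow}
and BDG, $\PP(H_s)\le Cs^q$ and $\PP(N_{\underline s})\le C\underline s^{\,q}$
for every $q$. Hence, by Cauchy--Schwarz, any random variables $V_s\ge0$
satisfy
\begin{equation}\label{eq:sum}
\sum_{s\in\mathcal S}s^{-K}\,\E[V_s\one_{H_s}]\le C\max_{s\in\mathcal S}\|V_s\|_2,
\end{equation}
with $C$ independent of $\underline s$.

\begin{theorem}[Margin estimate]\label{thm:margin}
Under \ref{A:coef}--\ref{A:init}, there is $C$ such that
$\PP(|M_I|\le\delta)\le C\delta$ for every nonempty compact $I\subset[0,T]$
and every $\delta>0$.
\end{theorem}

\begin{proof}
In case (a), condition on $W$ and apply Lemma~\ref{lem:volume} with $s=0$,
followed by~\eqref{eq:flow}. In cases (b) and (c), we may assume
$\delta<\rho_0$. On $G_s\cap\{|M_I|\le\delta\}$, the minimum is attained after
time $s$, so $X_s\in A_{s,I\cap[s,T]}(\delta)$. Condition on the noise after
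time $s$. By~\eqref{eq:local}, Lemma~\ref{lem:volume} and~\eqref{eq:cover},
\[
\PP(|M_I|\le\delta)\le\PP(N_{\underline s})
+C\delta\sum_{s\in\mathcal S}s^{-K}\,\E[\Lambda_s^{2d+3}\one_{H_s}].
\]
Apply~\eqref{eq:sum} and let $\underline s\to0$.
\end{proof}

\subsection{Clearance defect to indicator transfer}
Define the \emph{clearance defect} of a numerical exit time by
\[
\Xi_h=\max\Big\{\rho(X_{\nu_h})^+\one\{\nu_h<T\},\ \sup_{t\le\nu_h}\rho(X_t)^-\Big\}.
\]
It records how far inside $D$ the exact path is at a reported exit, and how far
outside it travels before one.

\begin{theorem}[Transfer for arbitrary methods]\label{thm:transfer}
Under \ref{A:coef}--\ref{A:init}, for every $\delta>0$,
\[
\es(h)\le C\delta+\PP(\Xi_h>\delta).
\]
In particular, if $\|\Xi_h\|_p\le Ch^\gamma$ for some $p\ge1$, then
$\es(h)\le Ch^{\gamma p/(p+1)}$.
\end{theorem}

\begin{proof}
If $\tau_D<t\le\nu_h$, then $-\Xi_h\le M_{[0,t]}\le0$. If $\nu_h<t\le\tau_D$,
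then $0\le M_{[0,t]}\le\rho(X_{\nu_h})\le\Xi_h$. Thus $\Phi_t\ne\Phi_{t,h}$
implies $|M_{[0,t]}|\le\Xi_h$, and Theorem~\ref{thm:margin} gives the first
bound. For the second, use Markov's inequality with
$\delta=h^{\gamma p/(p+1)}$.
\end{proof}

The last step is the estimate of Avikainen~\cite{Av} for a random variable
with bounded density. The new input is Theorem~\ref{thm:margin}.

We apply this to the meshes of~\cite{HR}. Let $\rho$ be the signed distance,
let $\B\B^\top\le C_b\,\mathrm{Id}$, and put $l_h=dC_b\log h^{-1}$. For
$\gamma=1$, the step from $x\in D$ is $h$ if $\rho(x)^2>8hl_h$, and $h^2$
otherwise. For $\gamma=3/2$, it is $h$ if $\rho(x)^2>12hl_h$, it is $h^3$ if
$\rho(x)^2\le16h^2l_h$, and it is $h^2$ in between. The mesh is truncated at
$T$. The time $\nu_h$ is the first mesh point where the numerical state lies
outside $D$, or $T$ if there is none.

\begin{corollary}\label{cor:HR}
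Assume \ref{A:coef}--\ref{A:init} with $\rho$ the signed distance. Suppose an
adapted integrator on this mesh has maximal mesh-point error $E_h$ with
$\|E_h\|_p\le Ch^\gamma$ for some $p\ge1$. Then
$\es(h)\le Ch^{\gamma p/(p+1)}$.
\end{corollary}

\begin{proof}
Put $\delta=h^{\gamma p/(p+1)}$. Consider a step of length at most $\Delta$,
and let $a\ge4\|\F\|_\infty\Delta$. By the exponential martingale inequality,
$X$ moves farther than $a$ during the step with conditional probability at
most $2d\exp(-a^2/(4dC_b\Delta))$.

As in~\cite[Lemma~3.3]{HR}, take $a$ to be the lower clearance threshold of
the step. For the three types of step longer than $h^{2\gamma}$, the bounds
are $2dh^2$, $2dh^3$ and $2dh^4$. There are $O(h^{-1})$, $O(h^{-1})$ and
$O(h^{-2})$ such steps, respectively. For steps of length $h^{2\gamma}$, take
$a=\delta$, which gives a bound smaller than every power of $h$. Outside an
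event of probability $O(h^\gamma)$, we therefore have
$\rho(X_t)\ge-E_h-\delta$ for $t\le\nu_h$. Also $\rho(X_{\nu_h})\le E_h$ if
$\nu_h<T$. Hence $\PP(\Xi_h>2\delta)\le Ch^\gamma+\PP(E_h>\delta)\le C\delta$,
and Theorem~\ref{thm:transfer} applies.
\end{proof}

With exact iterated integrals, the state estimate holds for every $p$. This
is~\cite[Proposition~3.1]{HR}, the usual strong It\^o--Taylor estimate, whose
proof does not use ellipticity. The indicator rates are then $1-\xi$ and
$3/2-\xi$, which exceed those of~\cite{MT} for every finite $\beta$. If
approximate L\'evy areas are used and only the mean-square state estimate is
available, the Milstein exponent is $2/3$, compared with $1/2-\xi$
in~\cite{MT} at $\beta=1$.

\begin{remark}
An exit-time rate alone cannot give these bounds. Let $X$ be a scalar Brownian
motion and $D$ a half-line. Set $\nu=\tau_D$ if $\tau_D\le T-\delta$, and
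$\nu=T$ otherwise. The exit density is positive and continuous at $T$, so
$\E|\tau-\nu|\asymp\delta^2$, while the indicator error is of order $\delta$.
\end{remark}

\section{HIGHER-ORDER METHODS WITH EXACT RATE}
\label{sec:methods}

Theorem~\ref{thm:transfer} loses a power of $h$ because it allows large errors
to concentrate on paths of small margin. We now exclude this for schemes that
expand on a uniform grid and use adaptivity only to detect the exit.
Throughout this section, $\F,\B\in C_b^\infty$,
$\gamma\in\{1,\frac32,2,\dots\}$, $T/h$ is an integer, and $t_n=nh$.

\subsection{Stability of the It\^o--Taylor error}
Let $L_0$ be the generator of~\eqref{eq:sde}, let $L_j=\bb_j\cdot\nabla$ for
$j\ge1$, and put $\bb_0=\F$ and $W^0_t=t$. For a word
$\bj=(j_1,\dots,j_l)$ over $\{0,\dots,m\}$, the weight $\|\bj\|$ is $l$ plus
the number of zeros. Set $f_\bj=L_{j_1}\cdots L_{j_{l-1}}\bb_{j_l}$ and
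\[
I_\bj[g]_{s,t}=\int_{s<u_1<\dots<u_l<t}g_{u_1}\,dW^{j_1}_{u_1}\cdots dW^{j_l}_{u_l},
\qquad I_\bj(s,t)=I_\bj[1]_{s,t},\qquad I_\emptyset=1.
\]
Let $\mathcal A$ consist of the nonempty words of weight at most $2\gamma$,
together with the word of $\gamma+\frac12$ zeros when that number is an
integer. The continuous It\^o--Taylor scheme~\cite[Sec.~10.6]{KP} is
$\bar X_0=X_0$ and
\begin{equation}\label{eq:scheme}
\bar X_t=\bar X_{t_n}+\sum_{\bj\in\mathcal A}f_\bj(\bar X_{t_n})\,I_\bj(t_n,t),
\qquad t_n\le t\le t_{n+1}.
\end{equation}
The exact solution satisfies the same identity with the extra terms
$I_\bj[f_\bj(X)]_{t_n,t}$, where $\bj$ runs over a finite set $\mathcal B$ of
nonempty words outside $\mathcal A$~\cite[Theorem~5.5.1]{KP}.

Write $e=X-\bar X$. For a grid point $s$, let $\bar\varphi_{s,t}(y)$ be the
scheme started from $y$ at time $s$, and define
\[
\Theta_s=h^{-\gamma}\sup_{y\in U'}\sup_{s\le t\le T}|\varphi_{s,t}(y)-\bar\varphi_{s,t}(y)|.
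\]
Part (i) below is classical~\cite{KP}, and estimates of type (iii) go back to
Hu and Watanabe~\cite{HW}. We include a proof of all three parts, using the
Gaussian rotation of Maurey and Pisier~\cite{Pi} for the last.

\begin{lemma}\label{lem:error}
For every $p\ge2$ and every grid point $s$:
\textup{(i)} $\|\sup_t|e_t|\|_p\le Ch^\gamma$;
\textup{(ii)} $\|\Theta_s\|_p\le C$;
\textup{(iii)} $\|e_s\|_{1,p}\le Ch^\gamma$ if $X_0$ is deterministic.
\end{lemma}

\begin{proof}
For adapted $g$, put $\hat g_n=\sup_{t_n\le u<t_{n+1}}\|g_u\|_p$. Repeated use
of BDG and Minkowski's inequality gives
\begin{equation}\label{eq:onestep}
\Big\|\sup_{t_n\le t\le t_{n+1}}|I_\bj[g]_{t_n,t}|\Big\|_p\le Ch^{\|\bj\|/2}\hat g_n.
\end{equation}
Let $S_\bj[g]_t=\sum_nI_\bj[g]_{t_n\wedge t,\,t_{n+1}\wedge t}$. Put
$w(\bj)=l-1$ if $\bj$ consists of $l$ zeros, and $w(\bj)=(\|\bj\|-1)/2$
otherwise. Then
\begin{equation}\label{eq:sums}
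\E\sup_{t\le t_k}|S_\bj[g]_t|^p\le Ch^{pw(\bj)}\sum_{n<k}h\,\hat g_n^p.
\end{equation}
For a word of zeros, this follows by summing~\eqref{eq:onestep} and using
H\"older's inequality. For any other word, the completed steps are martingale
differences. By the discrete BDG inequality, they contribute at most
$C(\sum_{n<k}h^{\|\bj\|}\hat g_n^2)^{1/2}$ in $L^p$. The incomplete step
contributes at most $Ch^{\|\bj\|/2}(\sum_{n<k}\hat g_n^p)^{1/p}$. Since
$p\ge2$, both terms satisfy~\eqref{eq:sums}. Note that $w\ge0$ on $\mathcal A$
and $w\ge\gamma$ on $\mathcal B$.

(i) Let $\psi_\bj(x,z)=f_\bj(x)-f_\bj(x-z)$, and let $[t]$ be the last grid
point not exceeding $t$. The error satisfies
\begin{equation}\label{eq:erroreq}
e=\sum_{\bj\in\mathcal A}S_\bj\big[\psi_\bj(X_{[\cdot]},e_{[\cdot]})\big]
+\sum_{\bj\in\mathcal B}S_\bj[f_\bj(X)].
\end{equation}
As $|\psi_\bj(x,z)|\le C|z|$, estimate~\eqref{eq:sums} and the discrete
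Gronwall lemma give (i), uniformly in the starting point.

(ii) Let $(X,e)$ and $(X',e')$ correspond to starting points $y$ and $y'$. We
have $\|X_t-X'_t\|_{2p}\le C|y-y'|$ and
\[
|\psi_\bj(x,z)-\psi_\bj(x',z')|\le C|z-z'|+C|z|\,|x-x'|.
\]
Subtract the two copies of~\eqref{eq:erroreq}. Apply~\eqref{eq:sums}, part (i)
in $L^{2p}$, and Gronwall's lemma to get
\begin{equation}\label{eq:lip}
\Big\|\sup_t|e_t-e'_t|\Big\|_p\le Ch^\gamma|y-y'|.
\end{equation}
By time homogeneity, the same holds from any grid point $s$. Kolmogorov's
continuity criterion with $p>d$, together with (i), gives (ii).

(iii) Let $W'$ be an independent copy of $W$, and put
$W^\theta=W\cos\theta+W'\sin\theta$. Consider the system
\[
dX=\F(X)\,dt+\B(X)(\cos\theta\,dW+\sin\theta\,dW'),\qquad d\theta=0,
\]
whose coefficients are in $C_b^\infty$. Its generator is $L_0$, and its noise
operators are $\cos\theta\,L_j$ and $\sin\theta\,L_j$. By multilinearity of
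iterated integrals, its It\^o--Taylor scheme is~\eqref{eq:scheme} driven by
$W^\theta$. Applying~\eqref{eq:lip} to this system yields
\[
\|e_s(W^\theta)-e_s(W)\|_p\le Ch^\gamma|\theta|.
\]

For any $V\in\mathbb D^{1,2}$, the quotient $(V(W^\theta)-V(W))/\theta$ tends
in $L^2$ to $\int_0^T\mathcal D_uV\,dW'_u$ as $\theta\to0$. This is immediate
for polynomial cylinder functions. It extends by density, because the chaos
expansion $V=\sum_kV_k$ gives
\[
\|V(W^\theta)-V(W)\|_2^2=2\sum_k(1-\cos^k\theta)\|V_k\|_2^2
\le\theta^2\,\E\|\mathcal DV\|_{L^2[0,T]}^2.
\]
The variable $\bar X_s$ is a smooth function of finitely many iterated
integrals, with derivatives of polynomial growth, so $e_s\in\mathbb D^\infty$.
Take $V$ to be a component of $e_s$. Given $W$, the limit is Gaussian with
variance $\|\mathcal DV\|^2_{L^2[0,T]}$. Fatou's lemma and (i) now give (iii).
\end{proof}

The next lemma says that the normalized error cannot concentrate on a small
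set of states. It combines integration by parts with a Sobolev embedding, in
the manner of Bally and Caramellino~\cite{BC}.

\begin{lemma}[Error-weighted density]\label{lem:weighted}
Assume \ref{A:init}(c), and let $Z_s=(1+h^{-2\gamma}|e_s|^2)^{1/2}$. For every
grid point $s>0$ and every Borel set $A$,
\[
\E[Z_s^2\,\one\{X_s\in A\}]\le Cs^{-K}|A|.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:error}, $\|Z_s^2\|_{1,p}\le C$ for all $p$. Let $V_i$ be the
Skorokhod integral of $Z_s^2(\Sigma_s^{-1}\mathcal DX_s)_i$. For test
functions $\chi$, Malliavin integration by parts gives
$\E[Z_s^2\,\partial_i\chi(X_s)]=\E[V_i\,\chi(X_s)]$. The Skorokhod integral is
continuous from $\mathbb D^{1,2d}$ to $L^{2d}$, so~\eqref{eq:KS} gives
$\|V_i\|_{2d}\le Cs^{-K}$; see~\cite[Secs.~1.5 and 2.1]{Nu}.

The measure in the statement therefore has density
$\pi_s(y)\E[Z_s^2\mid X_s=y]$, with weak derivatives
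$-\pi_s(y)\E[V_i\mid X_s=y]$. For $V\in\{Z_s^2,V_1,\dots,V_d\}$, Jensen's
inequality and~\eqref{eq:KS} show that
\[
\int\big|\pi_s(y)\,\E[V\mid X_s=y]\big|^{2d}dy
\le(\sup\pi_s)^{2d-1}\,\E|V|^{2d}\le Cs^{-K}.
\]
The embedding $W^{1,2d}(\R^d)\subset L^\infty(\R^d)$ finishes the proof.
\end{proof}

\subsection{Lossless state to indicator transfer}

\begin{theorem}[Lossless transfer]\label{thm:main}
Assume \ref{A:cone}, \ref{A:init} and $\F,\B\in C_b^\infty$. Let $\bar X$ be
the scheme~\eqref{eq:scheme} of order $\gamma$. Let $\nu_h$ be any numerical
exit time that monitors $\bar X$ to accuracy $h^\gamma$, in the sense that
\begin{equation}\label{eq:monitor}
\bar X_{\nu_h}\notin D\ \text{ on }\{\nu_h<T\},\qquad
\PP\Big(\min_{t\le\nu_h}\rho(\bar X_t)<-h^\gamma\Big)\le Ch^\gamma.
\end{equation}
Then
\[
\es(h)\le Ch^\gamma\qquad\text{and}\qquad\E|\tau-\nu_h|\le Ch^\gamma.
\]
\end{theorem}

\begin{proof}
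By~\eqref{eq:time}, it suffices to bound $\es(h)$. Fix $t$, and let
$\mathcal E$ be the event that $\Phi_t\ne\Phi_{t,h}$ and
$\min_{u\le\nu_h}\rho(\bar X_u)\ge-h^\gamma$. We must show that
$\PP(\mathcal E)\le Ch^\gamma$.

Suppose that $\mathcal E$ occurs and that $X$ and $\bar X$ both stay in $D$ on
$[0,s]$, where $s<T$. Then $\tau_D$, $\nu_h$ and $t$ all exceed $s$. If
$\tau_D<t\le\nu_h$, then $M_{[s,t]}\le0$ and $\rho(X_u)\ge-h^\gamma-|e_u|$ on
$[s,t]$. If $\nu_h<t\le\tau_D$, then
$0\le M_{[s,t]}\le\rho(X_{\nu_h})\le|e_{\nu_h}|$. In both cases,
\begin{equation}\label{eq:small}
|M_{[s,t]}|\le h^\gamma+\sup_{u\ge s}|e_u|.
\end{equation}

In case (a), take $s=0$. On $\mathcal E$ we get
$X_0\in A_{0,[0,t]}(h^\gamma(1+\Theta_0))$, and this set depends only on $W$.
Lemmas~\ref{lem:volume} and~\ref{lem:error} give
$\PP(\mathcal E)\le Ch^\gamma\,\E[\Lambda_0^{2d+3}(1+\Theta_0)]\le Ch^\gamma$.

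For smooth coefficients, case (b) is contained in case (c), which we now
treat. Use~\eqref{eq:cover} with $\underline s=h$, so that $\mathcal S$
consists of grid points. The events $N_h$ and $\{\sup_u|e_u|\ge\rho_0\}$ have
probability $O(h^\gamma)$. It remains to estimate
\[
\mathcal E_s=\mathcal E\cap G_s\cap H_s\cap\Big\{\sup_u|e_u|<\rho_0\Big\},
\qquad s\in\mathcal S.
\]
On $\mathcal E_s$, both paths stay in $D$ on $[0,s]$, so $s<t$
and~\eqref{eq:small} holds. Moreover $X_s\in U$ and $\bar X_s\in U'$. For
$u\ge s$, it follows that
\[
|e_u|\le|\varphi_{s,u}(X_s)-\varphi_{s,u}(\bar X_s)|
+|\varphi_{s,u}(\bar X_s)-\bar\varphi_{s,u}(\bar X_s)|
\le\Lambda_s|e_s|+h^\gamma\Theta_s.
\]
With $\Gamma_s=1+\Lambda_s+\Theta_s$, we conclude that
\[
\mathcal E_s\subset H_s\cap\big\{X_s\in A_{s,[s,t]}(h^\gamma\Gamma_sZ_s)\big\}.
\]
The pair $(X_s,Z_s)$ is $\mathcal F_s$-measurable. The event $H_s$, the
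variable $\Gamma_s$ and the sets $A_{s,[s,t]}(\cdot)$ depend only on the noise
after time $s$. Condition on that noise, and split according to
$2^k\le Z_s<2^{k+1}$. Lemmas~\ref{lem:weighted} and~\ref{lem:volume} give
\begin{align*}
\PP(\mathcal E_s)
&\le Cs^{-K}\,\E\Big[\one_{H_s}\sum_{k\ge0}4^{-k}
\big|A_{s,[s,t]}(2^{k+1}h^\gamma\Gamma_s)\big|\Big]\\
&\le Ch^\gamma s^{-K}\,\E\big[\Lambda_s^{2d+3}\Gamma_s\one_{H_s}\big].
\end{align*}
By~\eqref{eq:sum}, \eqref{eq:flow} and Lemma~\ref{lem:error}(ii), the sum over
$s\in\mathcal S$ is at most $Ch^\gamma$, uniformly in $t$.
\end{proof}

\subsection{Monitoring with the normal noise}
\label{sec:monitor}
We next construct a time that satisfies~\eqref{eq:monitor}. Steps comparable
to the squared distance from a hypersurface are a known device~\cite{NSS}.
They are wasteful where the drift alone carries the state to the boundary, so
our rule also uses the size of the normal noise.

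Assume \ref{A:constr} and fix $\varepsilon\in(0,1/5]$. Put
$r=h^{\gamma+\varepsilon}$, $\sigma_i=|\B^\top\nabla g_i|$ and
\begin{equation}\label{eq:rule}
\Delta(x)=h^\varepsilon\min_{1\le i\le J}
\frac{(g_i(x)+r)^2}{\sigma_i(x)^2+g_i(x)+r},\qquad x\in D.
\end{equation}
Start at $u=0$. From a monitoring time $u\in[t_n,t_{n+1})$ with
$\bar X_u\in D$, move to
\[
u'=\min\{u+\Delta(\bar X_u),\,t_{n+1}\}.
\]
To do so, sample the iterated integrals over $[u,u']$ and update by Chen's
identity, $I_\bj(t_n,u')=\sum_{\bj=\bj'\bj''}I_{\bj'}(t_n,u)I_{\bj''}(u,u')$.
Then evaluate~\eqref{eq:scheme} at $u'$. The expansion point changes only at
grid points. Let $\nu_h$ be the first monitoring time with $\bar X\notin D$,
or $T$ if there is none. Let $\mathcal N_h$ be the number of steps taken.

\begin{theorem}[Accuracy and number of steps]\label{thm:cost}
Assume \ref{A:init}, \ref{A:constr} and $\F,\B\in C_b^\infty$. For every $q$,
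\begin{equation}\label{eq:resolve}
\PP\Big(\min_{t\le\nu_h}\rho(\bar X_t)<-r/2\Big)\le Ch^q.
\end{equation}
Consequently, $\es(h)+\E|\tau-\nu_h|\le Ch^\gamma$. Moreover,
\[
\E\,\mathcal N_h\le T/h+Ch^{-4\varepsilon}\log h^{-1}.
\]
\end{theorem}

\begin{proof}
\emph{Step 1: the coefficients of $\bar X$.}
Write $d\bar X=\bar\F_t\,dt+\bar\B_t\,dW$. On $[t_n,t_{n+1})$, column $k$ of
$\bar\B_t$ is
$\sum_{\|\bj\|\le2\gamma-1}f_{(\bj,k)}(\bar X_{t_n})I_\bj(t_n,t)$, where the
empty word is included. The It\^o--Taylor expansion of $\bb_k(X_t)$ has the
same terms with $X_{t_n}$ in place of $\bar X_{t_n}$, plus remainders of
weight at least $2\gamma$. Define
\[
R=\sup_t\big(|e_t|+|\bar\B_t-\B(X_t)|\big),\qquad
Q=1+\sup_t\big(|\bar\F_t|+|\bar\B_t|^2\big).
\]
Use~\eqref{eq:onestep} and Lemma~\ref{lem:error}(i), and bound a maximum over
$n$ by the $\ell^p$ norm. This gives $\|R\|_p\le Ch^{\gamma-1/p}$ and
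$\|Q\|_p\le C$ for all $p\ge2$. Hence $\|R\|_p\le Ch^{\gamma-\varepsilon/2}$
for all $p$. Also $h^{\gamma-\varepsilon}\le\sqrt r$, because
$3\varepsilon\le\gamma$.

Let $a^i_t=g_i(\bar X_t)+r$ and $\mu^i_t=\bar\B_t^\top\nabla g_i(\bar X_t)$.
It\^o's formula for mollifications of $g_i$ gives, in the limit,
\begin{equation}\label{eq:ito}
da^i_t=\mu^i_t\cdot dW_t+dA^i_t,\qquad|dA^i_t|\le CQ\,dt.
\end{equation}

\emph{Step 2: one monitoring step.}
Fix a step number, and let $[u,u']$ be that step. All quantities below are set
to zero if the step is not taken. The time $u$ is a stopping time, and
$\Delta=\Delta(\bar X_u)$ and $u'$ are $\mathcal F_u$-measurable. By BDG,
$\omega=\sup_{u\le v\le u'}|X_v-X_u|$ satisfies
$\|\omega/\sqrt\Delta\|_p\le C$. Since $\B$ and $\nabla g_i$ are bounded and
Lipschitz,
\begin{equation}\label{eq:normal}
\big||\mu^i_v|-\sigma_i(\bar X_u)\big|\le C(R+\omega),\qquad u\le v<u'.
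\end{equation}
Rule~\eqref{eq:rule} gives
$\sigma_i(\bar X_u)\sqrt\Delta\le h^{\varepsilon/2}a^i_u$ and
$\Delta\le h^\varepsilon a^i_u$, and we have $a^i_u\ge r$. Let
$V^i=\sup_{u\le v\le u'}|a^i_v-a^i_u|/a^i_u$. By~\eqref{eq:ito},
\eqref{eq:normal} and BDG,
\[
\|V^i\|_p\le C\Big(h^{\varepsilon/2}+h^{\varepsilon/2}\frac{\|R\|_p}{\sqrt r}
+h^\varepsilon\Big\|\frac{\omega}{\sqrt\Delta}\Big\|_p+h^\varepsilon\|Q\|_p\Big)
\le Ch^{\varepsilon/2}.
\]

Let $\mathcal G$ be the event on which $R\le h^{\gamma-\varepsilon}$,
$Q\le h^{-\varepsilon}$, and every step satisfies
$\omega\le h^{-\varepsilon/2}\sqrt\Delta$ and $\max_iV^i\le1/2$. Since
$\Delta\ge ch^\varepsilon r^2$, we have the deterministic bound
$\mathcal N_h\le Ch^{-K}$. Markov's inequality with large $p$ and a union
bound give $\PP(\mathcal G^c)\le Ch^q$ for every $q$. On $\mathcal G$, we have
$a^i_v\ge r/2$ for all $i$ and all $v\le\nu_h$. This
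proves~\eqref{eq:resolve}, so Theorem~\ref{thm:main} applies.

\emph{Step 3: counting steps.}
At most $T/h$ steps end at a grid point. Every other step has length $\Delta$.
On $\mathcal G$ we have $R^2\le a^i_u$ and $\omega^2\le a^i_u$,
so~\eqref{eq:normal} gives $\sigma_i(\bar X_u)^2\le C(|\mu^i_v|^2+a^i_u)$. As
also $a^i_v\le\frac32a^i_u$,
\[
\frac1\Delta\le Ch^{-\varepsilon}\sum_i
\Big(\frac{|\mu^i_v|^2}{(a^i_v)^2}+\frac1{a^i_v}\Big),\qquad u\le v<u'.
\]
Let $\zeta=T\wedge\inf\{t:\min_ia^i_t\le r/4\}$, so that $\nu_h\le\zeta$ on
$\mathcal G$. Integrating over the steps of length $\Delta$ gives
\begin{equation}\label{eq:count}
\E\,\mathcal N_h\le\frac Th+C+Ch^{-\varepsilon}\sum_i
\E\int_0^\zeta\Big(\frac{|\mu^i_v|^2}{(a^i_v)^2}+\frac1{a^i_v}\Big)dv.
\end{equation}

On $[0,\zeta]$ we have $r/4\le a^i\le C$. It\^o's formula for $\log a^i$
therefore yields
\[
\E\int_0^\zeta\frac{|\mu^i_v|^2}{(a^i_v)^2}\,dv
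\le C\log h^{-1}+C\,\E\int_0^\zeta\frac Q{a^i_v}\,dv.
\]
The event $\mathcal G^c$ contributes at most
$4Tr^{-1}\E[Q\one_{\mathcal G^c}]\le C$ to the last expectation. On
$\mathcal G$, for $v\le\zeta$,
\[
|g_i(X_v)|+r\le a^i_v+2r+h^{\gamma-\varepsilon}\le Ch^{-2\varepsilon}a^i_v.
\]
Theorem~\ref{thm:margin}, with $g_i$ in place of $\rho$ and $I=\{v\}$, gives
\[
\E\frac1{|g_i(X_v)|+r}
=\int_0^\infty\frac{\PP(|g_i(X_v)|\le\delta)}{(\delta+r)^2}\,d\delta
\le C\log h^{-1}.
\]
Hence $\E\int_0^\zeta Q/a^i_v\,dv\le Ch^{-3\varepsilon}\log h^{-1}$. Since
$Q\ge1$, inserting these bounds into~\eqref{eq:count} completes the proof.
\end{proof}

\begin{remark}
As in~\cite{HR}, we count time steps. A step has bounded arithmetic cost when
the required iterated integrals can be sampled at bounded cost, as in the
commutative cases of~\cite{HR,MT}. For general noncommutative noise, that
sampling cost is additional. Theorems~\ref{thm:main} and~\ref{thm:cost} do not
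cover truncated L\'evy areas; Corollary~\ref{cor:HR} is the result to use
there.
\end{remark}

\subsection{Sharpness of the exponent}

\begin{theorem}\label{thm:sharp}
There is a uniformly elliptic planar system with $C_b^\infty$ coefficients,
satisfying \ref{A:init}(a) and \ref{A:constr}, with the following property.
For every $\gamma$, the method of Theorem~\ref{thm:cost} has
$\E|\Phi_T-\Phi_{T,h}|\ge ch^\gamma$ for all small $h$.
\end{theorem}

\begin{proof}
Let $f(x)=(\cos x,\sin x,\cos2x,\sin2x)/\sqrt2$ and $W=(W^1,\widetilde W)$,
with $\widetilde W$ four-dimensional. Consider
\[
dX^1=dW^1,\qquad dX^2=f(X^1)\cdot d\widetilde W,\qquad\rho(x)=\tanh x_2,
\]
with $X_0$ uniform on $(0,1)^2$. Put $k=2\gamma$ and $w_t=W^1_t-W^1_{[t]}$. By
induction and It\^o's formula, $w_t^j/j!$ is the sum of $I_\bj([t],t)$ over the
words in $\{0,1\}$ of weight $j$, with a factor $\frac12$ for each zero. It
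follows that $\bar X^1=X^1$ and
\[
d\bar X^2=\hat f_t\cdot d\widetilde W,\qquad
\hat f_t=\sum_{j<k}f^{(j)}(X^1_{[t]})\,\frac{w_t^j}{j!}.
\]

Let $n_t$ be the component of $\hat f_t$ orthogonal to the unit vector
$f(X^1_t)$. We have $|f^{(k)}|^2=(1+4^k)/2$, while $|f\cdot f^{(k)}|$ equals
$0$ for odd $k$ and $(1+2^k)/2$ for even $k$. So the part of $f^{(k)}$
orthogonal to $f$ has constant positive length. Taylor's formula gives
$|n_t|=c_k|w_t|^k+O(|w_t|^{k+1})$ with $c_k>0$. Put
$q_t=\int_0^t|n_u|^2du$. Then $\E q_T\le Ch^k$. By the law of large numbers,
$h^{-k}q_{T/2}$ tends in probability to a positive constant.

Let $S=X^2-X^2_0$, which is a Brownian motion, and let
$\bar S=\bar X^2-X^2_0$. Define $\Psi(z)=\min\{1,-\min_{[0,T]}z\}$,
$V=\Psi(S)-\Psi(\bar S)$ and $N=\int_0^Tn\cdot d\widetilde W$. Condition on
$X^1$, and shift $\widetilde W$ by $\theta\int_0^\cdot n_u\,du$ with
$\theta\ge0$. This leaves $S$ unchanged and replaces $\bar S$ by
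$\bar S+\theta q$. Thus $V$ is nondecreasing in $\theta$. On the event
\[
\mathcal O=\Big\{-1<\min_{[0,T]}\bar S<\min_{[0,T/2]}\bar S\Big\},
\]
its right derivative at $\theta=0$ is at least $q_{T/2}$. Since $\bar S\to S$
uniformly in probability, $\liminf_{h\to0}\PP(\mathcal O)>0$. Differentiating
the conditional Cameron--Martin formula at $\theta=0$ gives
\[
\E[NV]\ge\E[q_{T/2}\one_{\mathcal O}]\ge ch^{2\gamma}.
\]
As $\|N\|_2\le Ch^\gamma$, we get $\|V\|_2\ge ch^\gamma$.
Lemma~\ref{lem:error}(i) gives $\|V\|_4\le Ch^\gamma$. By H\"older's
inequality, $\E|V|\ge\|V\|_2^3/\|V\|_4^2\ge ch^\gamma$.

Finally, $X^2_0$ is uniform and independent of $(S,\bar S)$. Almost surely
$\Phi_T=\one\{X^2_0<\Psi(S)\}$. By~\eqref{eq:resolve}, $\Phi_{T,h}$ differs
from $\one\{X^2_0<\Psi(\bar S)\}$ with probability $O(r)$. Therefore
$\E|\Phi_T-\Phi_{T,h}|\ge\E|V|-O(h^{\gamma+\varepsilon})\ge ch^\gamma$.
\end{proof}

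\section{EXACT RATES IN CHANCE-CONSTRAINED PATH-INTEGRAL CONTROL}
\label{sec:pic}

Fix a Lagrange multiplier $\eta\ge0$. Up to an additive constant, the relaxed
stopped cost of~\cite{MT} is
\[
\mathcal L_\eta=\psi_1^\eta\,\Phi_T+\psi_2^\eta(X_T)(1-\Phi_T)+Y_\tau,
\qquad Y_t=\int_0^t\ell^\eta(X_s,s)\,ds.
\]
Let $\bar Y$ be the last component of the order-$\gamma$ scheme for $(X,t,Y)$,
clipped at $\pm T\|\ell^\eta\|_\infty$. Define $\mathcal L_{\eta,h}$ in the
same way from $(\Phi_{T,h},\bar X_T,\bar Y_{\nu_h})$. For $\lambda>0$, set
\[
p_\eta=\frac{\E[e^{-\mathcal L_\eta/\lambda}\Phi_T]}{\E[e^{-\mathcal L_\eta/\lambda}]},
\qquad
p_{\eta,h}=\frac{\E[e^{-\mathcal L_{\eta,h}/\lambda}\Phi_{T,h}]}{\E[e^{-\mathcal L_{\eta,h}/\lambda}]}.
\]
For uncontrolled rollouts in the path-integral-solvable class
of~\cite[Sec.~V]{MT}, $p_\eta$ is the failure probability of the optimal
policy.

\begin{corollary}\label{cor:pic}
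Assume the hypotheses of Theorem~\ref{thm:main}. Let $\psi_1^\eta$ be
constant, $\psi_2^\eta$ bounded and Lipschitz, and $\ell^\eta\in C_b^\infty$.
Then
\[
\E|\mathcal L_\eta-\mathcal L_{\eta,h}|+|p_\eta-p_{\eta,h}|\le Ch^\gamma.
\]
\end{corollary}

\begin{proof}
We follow the reduction in~\cite[Theorem~2 and Corollary~4]{MT}. Pathwise,
\[
|\mathcal L_\eta-\mathcal L_{\eta,h}|
\le C\big(|\Phi_T-\Phi_{T,h}|+|e_T|+|\tau-\nu_h|\big)+\sup_t|Y_t-\bar Y_t|.
\]
Take expectations and use Theorem~\ref{thm:main}, together with
Lemma~\ref{lem:error}(i) for the augmented system. Both costs are uniformly
bounded. The numerators and the denominators of $p_\eta$ and $p_{\eta,h}$
therefore differ by $O(h^\gamma)$, and the denominators are bounded away from
zero.
\end{proof}

\section{BENCHMARK MODELS AND COMPARISON}
\label{sec:compare}

\subsection{Unicycle models}
We report no new experiments, but we check our hypotheses for the models
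of~\cite{MT}. Their planar safe sets are bounded by circles and rounded
rectangles. Smoothly truncated signed distances to these curves satisfy
\ref{A:constr}, and the heading $\theta$ may be left unconstrained.

\paragraph{Noncommutative unicycle.}
The noise fields are nonzero multiples of $(\cos\theta,\sin\theta,0)$ and
$(0,0,1)$. Their bracket is a nonzero multiple of
$(-\sin\theta,\cos\theta,0)$, so \ref{A:init}(c) holds at every point. The
normal noise vanishes when the heading is tangent to the boundary, which our
results allow. Theorem~\ref{thm:cost} with $\gamma=1$ gives the indicator
error $O(h)$. The slope $0.92$ that~\cite{MT} reports for a related Milstein
method is close to this exponent.

\paragraph{Lifted-actuator unicycle.}
Here the noise acts only on the speed and the yaw rate, so the position
constraints have no normal noise. Brackets with the drift produce the forward
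and heading directions, and the bracket of these gives the lateral direction.
The coefficients of this model are unbounded. If finite limits on the two
actuator states are added to the safe set, the coefficients can be cut off
outside it. Theorem~\ref{thm:cost} with $\gamma=3/2$ then gives the indicator
error $O(h^{3/2})$.

\subsection{Comparison of guarantees}
Table~\ref{tab} compares the results. Theorem~\ref{thm:cost} asks for smoother
coefficients than~\cite{HR,MT}, whereas Corollary~\ref{cor:HR} applies under
their standing conditions.

\begin{table}[h]
\centering
\caption{Guarantees with exact iterated integrals.}
\label{tab}
\small
\begin{tabular}{@{}lccc@{}}
\toprule
&\cite{HR,MT}&Corollary~\ref{cor:HR}&Theorem~\ref{thm:cost}\\
\midrule
Orders $\gamma$&$1,\ 3/2$&$1,\ 3/2$&$1,\ 3/2,\ 2,\dots$\\
Coefficients&$C^3$&$C_b^3$&$C_b^\infty$\\
Nondegeneracy&uniformly elliptic&\ref{A:init}&\ref{A:init}\\
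Safe set&bounded, $C^4$&exterior cone&$C^{1,1}$ constraints\\
Tube condition&required&none&none\\
Exit-time error&$O(h^{\gamma-\xi})$&$O(h^{\gamma-\xi})$&$O(h^\gamma)$\\
Indicator error&$O(h^{(\gamma-\xi)\beta/(1+\beta)})$&$O(h^{\gamma-\xi})$&$O(h^\gamma)$\\
Expected steps&$O(h^{-1}\log h^{-1})$&mesh of~\cite{HR}&$\le T/h+o(1/h)$\\
\bottomrule
\end{tabular}
\end{table}

\section{CONCLUSION}
Under an exterior cone condition and a nondegenerate start, the failure
indicator of a monitored It\^o--Taylor scheme converges at the full strong
order of the state, provided the coefficients are in $C_b^\infty$ and the
iterated integrals are exact. The proof bounds the volume of marginal starting
points and shows that the numerical error cannot concentrate on them. For
regular $C^{1,1}$ constraints, monitoring adds only $o(1/h)$ expected steps.
The exact order with truncated L\'evy areas, state-dependent exit penalties,
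and safe sets without an exterior cone are not settled here.

\end{document}
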